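# Minimizing Sums of Truncated Convex Functions with Error Proportional to the Outlier Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier detection with an $\ell_0$ penalty leads to a sum of $n$ truncated convex functions on $\mathbb R^d$. Define the outlier cost of a point as the total of the truncation levels that it exceeds. We assume that the functions are nonnegative, Lipschitz on a ball of radius $4R$, and accessible through values and subgradients. We give a deterministic algorithm, polynomial in real arithmetic, whose objective value is at most $29dk$ above that of any point with norm at most $R$ and outlier cost at most $k$. This error depends neither on $n$ nor on the loss of the inliers, and no distributional assumption is made. For $0<\varepsilon\le1$, a randomized refinement lowers the error to $\varepsilon k$ with $(Cd^2/\varepsilon)^d$ oracle calls, up to logarithmic factors. With polynomially many oracle calls, the factor $d$ is optimal up to $O(\log d)$. For fixed $d$, order $\varepsilon^{-d}$ calls are necessary on instances with exponentially large radius. Under the randomized Strong Exponential Time Hypothesis, the exponent $d$ is also asymptotically optimal for explicit sums of truncated hinge functions.

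## 1 Introduction

Bounded losses are widely used in robust statistics because they cap what any one observation adds to the objective. The price is non-convexity, and the usual iterative methods reach only local solutions (She and Owen, 2011). Liu and Jiang (2019) placed many such problems in the common form
$$
\text{minimize}\quad F(x)=\sum_{i=1}^n\min\{f_i(x),\lambda_i\},\qquad x\in\mathbb R^d, \tag{1}
$$
with convex $f_i$. They proved NP-hardness and solved low-dimensional instances by visiting every cell cut out by the truncation boundaries. This needs geometrically simple boundaries, and even then there can be order $n^d$ cells. In high dimensions they used coordinate descent, with no bound on its distance from the global minimum. Barratt, Angeris and Boyd (2020) added further heuristics and computable lower bounds.

Worst-case guarantees are known in special cases. For counting violated linear constraints, there are exact algorithms in low dimensions (Matoušek, 1995) and polynomial-time approximations with ratio $O(d)$ (Amaldi and Kann, 1998). Chin, Cai and Neumann (2018) give hardness results for robust fitting. For linear regression with Tukey-type losses, Clarkson, Wang and Woodruff (2019) obtain a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(d\log n)}$ for fixed $\varepsilon$. Efficient methods for general convex losses rely on assumptions about the distribution of the inliers (Diakonikolas et al., 2019; Prasad et al., 2020).

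An approximation ratio is a weak guarantee for noisy data. The inliers alone contribute order $n$ to $F$, so even a small relative error can exceed the total contribution of the outliers. Yet the non-convexity comes only from truncation. We therefore measure error against the *outlier cost*
$$
\kappa(y)=\sum_{i:\,f_i(y)>\lambda_i}\lambda_i .
$$
Suppose that the $f_i$ are nonnegative and Lipschitz on the ball of radius $4R$. Let $y$ be any point with $\|y\|\le R$ and $\kappa(y)\le k$, for instance a global minimizer that meets these bounds. We prove the following.

- A deterministic algorithm, polynomial in real arithmetic, finds $\hat x$ with $F(\hat x)\le F(y)+29dk$ (Theorem 3.3).
- For $0<\varepsilon\le1$, a randomized algorithm attains $F(y)+\varepsilon k$ with $(Cd^2/\varepsilon)^d$ passes over the data, up to logarithmic factors (Theorem 3.5). The base of this exponential does not involve $n$, the noise, the Lipschitz constant or the shape of the boundaries.
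- Polynomially many oracle calls cannot guarantee error $o(dk/\log d)$. For fixed $d$ and sufficiently large $R$, error $\varepsilon k$ requires order $\varepsilon^{-d}$ calls (Theorem 3.6). Theorem 3.7 gives a conditional counterpart for explicit inputs.

To our knowledge, no earlier algorithm for general convex losses gives such guarantees without assumptions on the data distribution.

The first algorithm shrinks a few gradients, chosen so that any bias due to the outliers can be cancelled by reweighting inliers. The shrunken sum then either gives a cutting plane that preserves $y$ or shows that the current point is already good. In the latter case, subtracting tangent planes removes almost all of the inlier loss. The second algorithm handles what remains by imposing constraints at random levels.

Section 2 interprets the guarantees in statistical models. Section 3 presents the algorithms and lower bounds, and Section 4 lists what is left open. All proofs are in the supplementary materials.

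## 2 Applications

### 2.1 Outlier detection in linear models

Consider the mean-shift model $Y_i=X_i^T\beta+\gamma_i+\text{noise}$, with penalty $\lambda$ for each nonzero $\gamma_i$. Eliminating $\gamma$ gives
$$
F(\beta)=\sum_{i=1}^n\min\{(Y_i-X_i^T\beta)^2,\lambda\}
$$
(She and Owen, 2011; Liu and Jiang, 2019). Here $\kappa(\beta)/\lambda$ is the number of observations flagged at $\beta$.

Suppose that a global minimizer has norm at most $R$ and flags at most $m\ge1$ observations. Theorem 3.3 comes within $29d\lambda m$ of the global minimum in polynomial time. This holds for every design, including designs with high-leverage outliers. For fixed $\lambda$, the error per observation tends to zero whenever $dm=o(n)$. Theorem 3.5 lowers the total error to $\varepsilon\lambda m$.

The same conclusions hold for generalized linear models with canonical link and finite deviance. There $f_i$ is half the deviance of observation $i$, which is convex and nonnegative.

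### 2.2 Differential gene expression

The supplement of Liu and Jiang (2019) describes a joint model for normalization and differential expression. It has one nonnegative truncated quadratic per gene, and $d$ is one less than the number of experimental groups. The outlier cost is the total penalty of the genes declared differentially expressed. Given a norm bound on a minimizer, Theorem 3.5 makes the optimization error any prescribed fraction of that penalty. The number of genes enters the number of passes only through logarithms.

## 3 Methods

### 3.1 Notations

Each $f_i:\mathbb R^d\to[0,\infty)$ is convex, and $\lambda_i\in(0,\infty]$. We are given $R,L,k>0$ such that every $f_i$ is $L$-Lipschitz on $\{\|x\|\le4R\}$. Norms are Euclidean and $u_+=\max\{u,0\}$.

A point $y$ is *admissible* if $\|y\|\le R$ and $\kappa(y)\le k$. Its outliers and inliers are
$$
O=\{i:f_i(y)>\lambda_i\},\qquad I=\{1,\dots,n\}\setminus O.
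$$
Note that $O$ is contained in $J=\{i\le n:\lambda_i\le k\}$.

A *pass* at $x$ returns the value and one subgradient of every $f_i$. Other work is counted in exact real operations, including roots, logarithms, exponentials, symmetric eigendecompositions and exponential random draws. The numerical parameters enter through
$$
b=\log\{2nd(1+LR/k)\}.
$$

### 3.2 Rescaling the gradients

Fix $x$ with $\|x\|\le R$, and let $a_1,\dots,a_n$ be the subgradients returned there. With $e_m$ denoting the coordinate vectors, append
$$
a_{n+m}=(12k/R)e_m,\qquad \lambda_{n+m}=12k,\qquad m=1,\dots,d.
$$
Let $J^+$ consist of $J$ and these $d$ auxiliary indices. For an invertible matrix $A$ and $i\in J^+$, put
$$
r_i=\frac{\|Aa_i\|}{\lambda_i},\qquad
\theta_i=\min\{(\log_2r_i)_+,1\},\qquad
v_i=\frac{Aa_i}{\|Aa_i\|},\qquad
M=\sum_{i\in J^+}\lambda_i\theta_iv_iv_i^T .
$$
Set $\theta_i=0$ for $i\notin J^+$. Any term containing a factor $\theta_i=0$ is read as zero.

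**Proposition 3.1.** *With a number of operations polynomial in $n,d,b$, one can find an invertible $A$ for which every eigenvalue of $M$ is at least $8k$ and*
$$
\operatorname{tr}M=\sum_{i\in J^+}\lambda_i\theta_i\le16dk .
$$

Thus the long gradients have small total weight, but they outweigh the outliers in every direction. The rescaling is a relative of the scatter estimator of Maronna (1976) and the transform of Forster (2002). Shrinking gradients in such a norm is the idea of bounded-influence regression (Krasker and Welsch, 1982). Clarkson, Wang and Woodruff (2019) also isolate a small influential set, whose size depends on a bound for the whole loss.

### 3.3 The algorithm in high-dimensional settings

With $A$ from Proposition 3.1, define
$$
w_i^0=1-\theta_i+\frac{\theta_i}{2r_i},\qquad g=\sum_{i=1}^nw_i^0a_i .
$$

**Algorithm 1.** Start the ellipsoid method from the ball of radius $R$ and run $\lfloor2d(d+1)b\rfloor+1$ steps, using bisection if $d=1$. At each center $x$:

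1. If $\|x\|>R$, keep the half-space $\{z:x^T(z-x)\le0\}$.
2. Otherwise make a pass, compute $A$ and $g$, and store $x$ with these data. Stop if $g=0$. If $g\ne0$, keep $\{z:g^T(z-x)\le0\}$.

Return the stored point with the smallest value of $F$.

For a stored point $x$, write
$$
\xi(z)=A^{-T}(z-x),\qquad D_i(z)=f_i(z)-f_i(x)-a_i^T(z-x)\ge0 .
$$
Both of our upper bounds rest on the next inequality.

**Proposition 3.2.** *For every admissible $y$, some stored point $x$ satisfies*
$$
F(x)+\tfrac32k\|\xi(y)\|+\sum_{i\in I}(1-\theta_i)D_i(y)\le F(y)+29dk. \tag{2}
$$

**Theorem 3.3.** *Under the assumptions of Section 3.1, Algorithm 1 uses $O(d^2b)$ passes and a number of operations polynomial in $n,d,b$. Its output satisfies*
$$
F(\hat x)\le F(y)+29dk\quad\text{for every admissible }y.
$$

The outlier cost need not be known. Fix a tolerance $k_0>0$ and run the algorithm for $k=k_0,2k_0,4k_0,\dots$, until $k$ is at least the sum of the finite $\lambda_i$. The best output satisfies
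$$
F(\hat x)\le F(y)+58d\max\{\kappa(y),k_0\}\quad\text{whenever }\|y\|\le R.
$$
The same doubling applies to the next algorithm.

### 3.4 Refinement in low-dimensional settings

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $\varphi$ be continuous and strictly convex on $\Omega$. Take finitely many continuous convex functions $\psi_i\ge0$ on $\Omega$, with caps $\Lambda_i\in(0,\infty]$, and write $\bar\psi_i=\min\{\psi_i,\Lambda_i\}$. Draw independent exponential variables $T_i$ of rate $t>0$ and consider
$$
\hat z=\arg\min\{\varphi(z):z\in\Omega,\ \psi_i(z)\le T_i\text{ whenever }T_i<\Lambda_i\}. \tag{3}
$$

**Proposition 3.4.** *Let $y\in\Omega$, and choose finite $c_i$ with $\bar\psi_i(y)\le c_i\le\Lambda_i$. Put*
$$
V(z)=\sum_i(\bar\psi_i(z)-c_i)_+,\qquad \mathcal E=\{T_i>c_i\text{ for all }i\}.
$$
*On $\mathcal E$, the point $y$ is feasible in (3). For every $s>0$,*
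$$
\Pr\{\mathcal E\text{ and }V(\hat z)\le s\}\ge e^{-t(s+\sum_ic_i)}\frac{(ts)^d}{d!}.
$$

This is a version, for exponential levels, of the scenario bound of Campi and Garatti (2008). Such levels also appear in slice sampling (Damien, Wakefield and Walker, 1999).

If Proposition 3.4 were applied directly to (1), then $\sum_ic_i$ would include all of the inlier loss. Inequality (2) lets us replace it by $O(d^2k)$. At a stored point $x$, call $i\le n$ *light* if $\theta_i\le1/2$ and *heavy* otherwise. Use the following $n+2d$ functions in (3).

| Index | $\psi_i(z)$ | $\Lambda_i$ |
|---|---|---|
| light, $i\in J$ | $D_i(z)$ | $41d\lambda_i$ |
| light, $i\notin J$ | $D_i(z)$ | $\infty$ |
| heavy | $f_i(z)$ | $\lambda_i$ |
| two for each coordinate $m$ | $2k(29d\pm\xi_m(z))$ | $\infty$ |

The last row controls the unknown sum of the outliers' tangent planes. Complete the program with
$$
Q(z)=\frac{\|z-x\|^2}{(2R)^2}+\frac{\|\xi(z)\|^2}{(20d)^2},\qquad \Omega=\{z:Q(z)\le2\},
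$$
$$
\varphi(z)=\sum_{i\text{ light}}a_i^Tz+\frac{\varepsilon k}{16}Q(z),\qquad
t=\frac d{250d^2k+\varepsilon k/2}.
$$

**Algorithm 2.** Run Algorithm 1. At each stored point, draw
$$
\left\lceil3\sqrt d\,(501d^2/\varepsilon)^d\log(1/\alpha)\right\rceil
$$
independent copies of this program. Apply $O(d^2(b+\log(1/\varepsilon)))$ ellipsoid steps to each copy. Among all points at which a pass was made, return one with the smallest $F$.

**Theorem 3.5.** *Under the assumptions of Section 3.1, let $0<\varepsilon\le1$ and $0<\alpha<1$. With probability at least $1-\alpha$, Algorithm 2 returns $\hat x$ such that*
$$
F(\hat x)\le F(y)+\varepsilon k\quad\text{for every admissible }y.
$$
*For an absolute constant $C$, it uses at most*
$$
(Cd^2/\varepsilon)^d\,\{b+\log(1/\varepsilon)\}^2\,\lceil\log(1/\alpha)\rceil
$$
*passes. The number of further operations per pass is polynomial in $n,d,b$.*

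### 3.5 Lower bounds on time complexity

We allow a competing algorithm two kinds of *calls*. One is a pass. The other solves a whole convex program: it minimizes $\Phi(z,f_1(z),\dots,f_n(z))$ over a compact convex set. The algorithm chooses the set and the function $\Phi$, which must be closed, convex and nondecreasing in its last $n$ arguments, and may take the value $+\infty$.

The reply is the optimal value and a minimizer, or a report of infeasibility. This covers (3), as well as the subproblems of Liu and Jiang on a bounded domain. As usual, the oracle may give any valid reply.

**Theorem 3.6.** *Consider either of the following cases:*

*(a) $0<\varepsilon\le1/2$, $\ k=\lceil(d+1)/\varepsilon\rceil$ and $\pi=(2\varepsilon)^d$;*

*(b) $1\le\varepsilon\le d/2-1$, $\ k=\lfloor d/(2+2\varepsilon)\rfloor$ and $\pi=2^{-k}$.*

*Put $K=\lfloor(1+\varepsilon)k\rfloor$. There is a family of instances with $L=1$, $n=1+d(K+1)$ and $\log R=O(k\log(2dK))$ that has the following property. Suppose a randomized algorithm makes at most $N$ calls and, on each instance, attains $F(\hat x)\le F(y)+\varepsilon k$ for all admissible $y$ with probability at least $1/2$. Then*
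$$
N+1\ge\frac1{2(d+1)\pi}.
$$

In case (b), $n$ and $b$ are polynomial in $d$. Polynomially many calls therefore force $\varepsilon=\Omega(d/\log d)$, so Theorem 3.3 is optimal up to a factor $O(\log d)$.

In case (a) with $d$ fixed, $b=O(\varepsilon^{-1}\log(1/\varepsilon))$. Any general bound $C(d)\varepsilon^{-p}\{b+\log(1/\varepsilon)\}^c$ on the number of passes must therefore have $p+c\ge d$. Theorem 3.5 has $p=d$ and $c=2$.

The dependence on $\varepsilon$ persists when the functions are written out explicitly.

**Theorem 3.7.** *Suppose there are constants $C$ and $0<\gamma<1$ with the following property. For every fixed $d$, a randomized algorithm attains the guarantee of Theorem 3.5, with $\alpha=1/3$, for rational hinge functions $f_i(x)=(\beta_i+a_i^Tx)_+$ in time $O(\ell^C\varepsilon^{-(1-\gamma)d})$, where $\ell$ is the input length in bits. Then, for every $q$, $q$-SAT on $m$ variables can be decided in randomized time $2^{(1-\gamma/4)m}\mathrm{poly}(m)$.*

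That conclusion would refute the randomized Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001). Munteanu, Omlor and Phillips (2026) give related conditional lower bounds for linear classification.

## 4 Discussion

For nonnegative Lipschitz convex losses, both the attainable error and the exponential part of the cost can be bounded without reference to the inlier loss. The number of cells in the arrangement of truncation boundaries plays no role.

Several gaps remain. The polynomial-time bounds differ by a factor $\log d$. For errors $\varepsilon k$ with $1\ll\varepsilon\ll d$, we prove a lower bound exponential in $d/\varepsilon$ but give no matching algorithm. Our lower bounds use piecewise linear functions with a large numerical range, so truncated quadratics or well-scaled instances may be easier.

Finally, the error $29dk$ is informative only when $dk$ is small relative to the objective. This suits regression with sparse outliers, but usually not image restoration, where $d$ is comparable to $n$. We have not optimized the constants or run numerical experiments.

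---

# Supplementary Materials

## S1 Standard facts

*Helly's theorem.* If finitely many convex sets in $\mathbb R^d$ have no common point, then some subfamily of at most $d+1$ of them has no common point.

*The ellipsoid method* (Nemirovski and Yudin, 1983). Each central cut multiplies the volume by at most $e^{-1/(2d+2)}$. Suppose a closed convex feasible set, given by a separation oracle, fills a fraction at least $\eta^d$ of the starting ellipsoid. Then $O(d^2\log(2/(\eta\eta')))$ steps produce a feasible center whose convex objective value exceeds the minimum by at most $\eta'$ times the range of the objective on that ellipsoid.

## S2 Proofs

**Proof of Proposition 3.1.** Let $H$ vanish on $[-\infty,0]$ and have derivative $H'(u)=\min\{u_+/\log2,1\}$. Then $u-1\le H(u)\le u_+$, and
$$
H(u+\Delta)\le H(u)+H'(u)\Delta+\tfrac34\Delta^2 .
$$
Also $\theta_i=H'(\log r_i)$. Define the potential
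$$
\Psi(A)=\sum_{i\in J^+}\lambda_iH(\log r_i)-12k\log|\det A| .
$$
The auxiliary indices have $r_{n+m}=\|Ae_m\|/R$. By Hadamard's inequality,
$$
\Psi(A)\ge-12kd(1+\log R).
$$

Start with $A$ equal to $\sigma$ times the identity, where $\sigma=\min\{R,k/L\}$. The auxiliary terms vanish, and each $i\in J$ contributes at most $\lambda_i\log(k/\lambda_i)\le k$. The initial potential therefore exceeds the lower bound by $O(k(n+db))$.

Put $\gamma=1/(10(n+12d))$. The total weight of $J^+$ is at most $(n+12d)k$. Hence, if every $\log r_i$ changes by at most $\gamma$, the quadratic remainders sum to at most $0.075\gamma k$.

If $\operatorname{tr}M>16dk$, replace $A$ by $e^{-\gamma}A$. The change in $\Psi$ is at most
$$
-16\gamma dk+0.075\gamma k+12\gamma dk\le-3\gamma k .
$$

Otherwise, if a unit vector $e$ has $e^TMe<8k$, replace $A$ by $A+\gamma ee^TA$. Each $\log r_i$ increases by
$$
\tfrac12\log\{1+(2\gamma+\gamma^2)(e^Tv_i)^2\}.
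$$
This is at most $\gamma$, and also at most $(\gamma+\gamma^2/2)(e^Tv_i)^2$. The change in $\Psi$ is therefore at most
$$
8k(\gamma+\gamma^2/2)+0.075\gamma k-12k(\gamma-\gamma^2/2)\le-3\gamma k .
$$

After $O((n+d)(n+db))$ updates neither case can apply, and $A$ has the stated properties. ∎

**Proof of Proposition 3.2 and Theorem 3.3.** Fix an admissible $y$.

*Choice of the stored point.* Put $\eta=e^{-b}$. The set
$$
\{(1-\eta)y+\eta z:\|z\|\le R\}
$$
lies in the starting ball and has relative volume $\eta^d$. If the algorithm runs all its steps, the last ellipsoid has smaller volume, so some point $z'$ of this set is cut off. A cut at a center outside the starting ball removes no point of that ball. Hence $g^T(z'-x)>0$ at some stored $x$.

Since $0\le w_i^0\le1$, we have $\|g\|\le nL$. With $u=y-x$, it follows that
$$
g^Tu\ge-2\eta nLR\ge-k. \tag{S1}
$$
If the algorithm stops at $g=0$, then (S1) holds at that point. Fix this $x$ and write $\xi=\xi(y)$, so that $a_i^Tu=(Aa_i)^T\xi$.

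*The outliers have bounded influence.* For $i\in J$,
$$
w_i^0r_i=(1-\theta_i)r_i+\theta_i/2\le2,
$$
because $\theta_i=1$ when $r_i\ge2$. As $O\subseteq J$ has total weight at most $k$,
$$
\sum_{i\in I}w_i^0a_i^Tu\ge-k-2k\|\xi\| . \tag{S2}
$$

*Reweighting the inliers cancels this influence.* For $i\in I$, put
$$
w_i=w_i^0+\frac{\theta_i}{2r_i}\operatorname{sign}(a_i^Tu).
$$
Since $\theta_i>0$ implies $r_i>1$, we have $1-\theta_i\le w_i\le1$. Moreover,
$$
\sum_{i\in I}(w_i-w_i^0)a_i^Tu=\frac12\sum_{i\in I}\lambda_i\theta_i|v_i^T\xi| .
$$
The eigenvalue bound on $M$ and the inequality $\|\xi\|\,|v_i^T\xi|\ge(v_i^T\xi)^2$ give
$$
\sum_{i\in J^+}\lambda_i\theta_i|v_i^T\xi|\ge8k\|\xi\| .
$$
The outliers contribute at most $k\|\xi\|$ to this sum. An auxiliary index contributes at most $|a_{n+m}^Tu|=12k|u_m|/R$. Since $\|u\|\le2R$, the auxiliary indices together contribute at most $24\sqrt d\,k$. Combining these bounds with (S2),
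$$
\sum_{i\in I}w_ia_i^Tu\ge\tfrac32k\|\xi\|-k-12\sqrt d\,k . \tag{S3}
$$

*Comparison of objective values.* A minimum of two numbers is at most any weighted average of them. Also $\sum_{i\in I}(1-w_i)\lambda_i\le16dk$, where indices with $\lambda_i=\infty$ have $w_i=1$ and contribute zero. Thus
$$
F(x)\le\sum_{i\in I}w_if_i(x)+16dk+\kappa(y).
$$
On the other hand, nonnegativity of the $f_i$ gives
$$
F(y)\ge\sum_{i\in I}w_i\{f_i(x)+a_i^Tu+D_i(y)\}+\kappa(y).
$$
Subtract these inequalities and use (S3), $w_i\ge1-\theta_i$ and $16d+1+12\sqrt d\le29d$. This proves (2).

The two extra terms on the left of (2) are nonnegative, which gives the error bound in Theorem 3.3. The cost follows from the number of steps and Proposition 3.1. ∎

**Proof of Proposition 3.4.** The constraints in (3) can be written as $\bar\psi_i(z)\le T_i$. Hence $y$ is feasible on $\mathcal E$. This event has probability $e^{-t\sum_ic_i}$. Condition on it, so that the $T_i-c_i$ are independent exponential variables of rate $t$.

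Let $S=\{i:\bar\psi_i(\hat z)=T_i\}$. We first show that $|S|\le d$ almost surely. Let $\hat z^{(i)}$ be the solution with constraint $i$ removed. It is independent of $T_i$, so almost surely $T_i\ne\bar\psi_i(\hat z^{(i)})$. Therefore $i\in S$ implies $\hat z^{(i)}\ne\hat z$. By uniqueness of minimizers, removing that constraint strictly lowers the optimal value.

Now apply Helly's theorem to the constraint sets and to $\{z\in\Omega:\varphi(z)<\varphi(\hat z)\}$. The constraint sets share a point, so a subfamily with empty intersection must contain the last set. Hence at most $d$ constraints already force the optimal value. These must include all of $S$, and so $|S|\le d$.

For a fixed index set $S$ and levels $\tau=(\tau_i)_{i\in S}$ with $\tau_i>c_i$, let $z(S,\tau)$ solve the program with only those constraints. Let $U_S$ be the set of such $\tau$ for which they are all tight. By continuity and convexity, removing slack constraints does not change a solution. Consequently the tight set equals $S$ exactly when $T_S\in U_S$ and
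$$
T_i>\bar\psi_i(z(S,T_S))\quad\text{for all }i\notin S.
$$
At $T_S=\tau\in U_S$, the density of $T_S$ times the probability of these inequalities is
$$
t^{|S|}e^{-tV(z(S,\tau))}.
$$
For $S=\emptyset$, read this as a point mass. Neither $U_S$ nor $z(S,\tau)$ depends on $t$. Integrating over $\tau$ and summing over $S$ thus gives measures $\nu_0,\dots,\nu_d$ on $[0,\infty)$, independent of $t$, with
$$
\Pr\{|S|=j,\ V(\hat z)\in dv\mid\mathcal E\}=t^je^{-tv}\nu_j(dv).
$$

Form $V'$ by adding $d-|S|$ fresh exponential variables of rate $t$ to $V(\hat z)$. Each addition multiplies the factor $t^j$ by $t$ and convolves the measure with Lebesgue measure on $[0,\infty)$. Hence $V'$ has law $t^de^{-tv}\nu(dv)$, where $\nu$ is again independent of $t$.

This law has total mass one, so $\int e^{-tv}\nu(dv)=t^{-d}$ for every $t>0$. By uniqueness of Laplace transforms,
$$
\nu(dv)=\frac{v^{d-1}}{(d-1)!}\,dv .
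$$
Thus $V'$ is a gamma variable with shape $d$ and rate $t$, and
$$
\Pr\{V(\hat z)\le s\mid\mathcal E\}\ge\Pr\{V'\le s\mid\mathcal E\}\ge e^{-ts}\frac{(ts)^d}{d!}.
$$
Multiplying by $\Pr(\mathcal E)$ completes the proof. ∎

**Proof of Theorem 3.5.** The admissible set is compact because $\kappa$ is lower semicontinuous. If it is empty there is nothing to prove. Otherwise let $y$ minimize $F$ on it, and take the stored point $x$ from Proposition 3.2.

We may assume $F(x)>F(y)$. Then (2) gives
$$
\|\xi(y)\|\le20d,\qquad\sum_{i\in I\text{ light}}D_i(y)\le58dk.
$$
In particular, $y\in\Omega$. Every $z\in\Omega$ has $\|z\|<4R$ and $\|\xi(z)\|\le20\sqrt2\,d<29d$, so all the $\psi_i$ are nonnegative on $\Omega$. A light index $i\in J$ has $\|Aa_i\|\le\sqrt2\lambda_i$. The heavy indices have total weight at most $32dk$.

*Probability of a good draw.* Set
$$
\delta=\frac{\varepsilon k}{8(n+2d)},\qquad c_i=\min\{\psi_i(y)+\delta,\Lambda_i\}.
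$$
Bound separately the light inliers, light outliers, heavy indices, coordinate functions and margins $\delta$. This gives
$$
\sum_ic_i\le58dk+41dk+32dk+116d^2k+k/8\le250d^2k .
$$
Apply Proposition 3.4 with $s=\varepsilon k/2$, and use $d!\le3\sqrt d\,(d/e)^d$. With probability at least
$$
\frac1{3\sqrt d}\left(\frac\varepsilon{501d^2}\right)^d,
$$
a draw satisfies both $\mathcal E$ and $V(\hat z)\le\varepsilon k/2$. At least one draw at $x$ does so with probability at least $1-\alpha$. Fix such a draw.

*Value of the exact solution.* Let $V_i$ be the $i$th summand of $V(\hat z)$. Then
$$
\bar\psi_i(\hat z)\le\bar\psi_i(y)+\delta+V_i. \tag{S4}
$$
For every light $i$,
$$
\min\{f_i(\hat z),\lambda_i\}\le f_i(x)+a_i^T(\hat z-x)+\bar\psi_i(\hat z).
$$
Indeed, if the cap is not reached, the right side equals $f_i(\hat z)$. If it is reached, then $i\in J$ and the right side is at least $-40d\lambda_i+41d\lambda_i\ge\lambda_i$.

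Hence, in moving from $y$ to $\hat z$, the $i$th term of $F$ increases by at most

- $a_i^T(\hat z-y)+\delta+V_i$ for a light inlier;
- $\delta+V_i$ for a heavy index;
- $0$ for a light outlier, which is already truncated at $y$.

Since $y$ is feasible, $\varphi(\hat z)\le\varphi(y)$. Removing the light outliers from this inequality gives
$$
\sum_{i\in I\text{ light}}a_i^T(\hat z-y)\le\frac{\varepsilon k}8+\sqrt2\,k\,\|\xi(\hat z)-\xi(y)\| .
$$
By (S4), each $2k|\xi_m(\hat z)-\xi_m(y)|$ is at most $\delta$ plus the two summands of $V(\hat z)$ that belong to coordinate $m$. Adding all the contributions,
$$
F(\hat z)-F(y)\le\frac{\varepsilon k}8+(n+d)\delta+V(\hat z)\le\frac{3\varepsilon k}4 .
$$

*Numerical solution.* On $\mathcal E$, every imposed constraint has slack at least $\delta$ at $y$. Each $\psi_i$ has range at most $12LR+116dk$ on $\Omega$. By convexity, the feasible set contains
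$$
y+\eta(\Omega-y),\qquad \eta=\frac\delta{12LR+116dk}.
$$
The range of $\varphi$ on $\Omega$ is at most $6nLR+\varepsilon k$. By strong convexity, every feasible $z$ satisfies
$$
\varphi(z)-\varphi(\hat z)\ge\frac{\varepsilon k}{64R^2}\|z-\hat z\|^2 .
$$
The ellipsoid method, started from $\Omega$, therefore finds a feasible $z$ with $\|z-\hat z\|\le\varepsilon k/(4nL)$ in $O(d^2(b+\log(1/\varepsilon)))$ steps. Since $F$ is $nL$-Lipschitz on $\Omega$, we obtain $F(z)\le F(y)+\varepsilon k$.

The number of passes is the product of the numbers of stored points, draws and steps. Polynomial factors in $d$ are absorbed into $C^d$. ∎

**Proof of Theorem 3.6.** We hide a good point, as in the oracle lower bounds of Nemirovski and Yudin (1983). Exponentially spaced coordinates make sums behave like maxima, as in tropical convexity (Develin and Sturmfels, 2004).

*Ramps.* Let $B=d(K+2)$. For $1\le j\le d$ and $1\le l\le K+1$, include the function
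$$
(z_j/B^{2l-1}-1)_+,
$$
truncated at $1$. Let $G$ be the sum of these truncated ramps. Define the level vector $a(z)$ by
$$
a_j(z)=\#\{l\in\{1,\dots,K+1\}:z_j\ge B^{2l}\}.
$$
Below, $a$ and $p$ are vectors of nonnegative integers, and $|a|$ is the sum of the entries of $a$. We have
$$
G(z)\ge|a(z)|,\qquad\text{and}\qquad z_j<B^{2a_j(z)+2}\ \text{ for all }j\text{ if }|a(z)|\le K. \tag{S5}
$$
For $|p|\le k$, let $y^p$ have coordinates $B^{2p_j+1}$. Then
$$
G(y^p)=|p|,\qquad\text{and}\qquad y^p_j\ge B^{2a_j+3}\ \text{ if }p_j>a_j. \tag{S6}
$$

*The hidden function.* For $|a|\le K$, define the affine piece
$$
h_a(z)=K+2-|a|-(K+2)\sum_{j=1}^d\frac{z_j}{B^{2a_j+3}}.
$$
By (S5), $h_a(z)>K+1-|a|$ whenever $a(z)=a$.

Say that $p$ *deletes* $a$ if $p\le a$ coordinatewise and $|a|-|p|\le K+1-k$. Instance $p$ consists of the ramps and the function
$$
f_0^p=\max\bigl(\{0\}\cup\{h_a:p\text{ does not delete }a\}\bigr),
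$$
truncated at $K+1$. All these functions are $1$-Lipschitz. Take $R=\sqrt d\,B^{2k+1}$.

If $p\not\le a$, then $h_a(y^p)\le0$ by (S6). Any other undeleted $a$ has
$$
h_a(y^p)\le K+2-|a|\le k-|p|.
$$
Thus $\kappa(y^p)\le F(y^p)\le k$, and $y^p$ is admissible. Conversely,
$$
F(z)\ge K+1>(1+\varepsilon)k
$$
unless $|a(z)|\le K$ and $p$ deletes $a(z)$.

*Each call depends on few pieces.* Fix the random bits of the algorithm, and run it on the reference instance in which no piece is deleted. Answer a pass using one maximizing piece, or the zero function. That answer remains valid for instance $p$ unless the piece is deleted.

After substituting the known ramps, a convex-program call minimizes $\tilde\Phi(z,f_0(z))$. Here $\tilde\Phi(z,r)$ is convex and nondecreasing in $r$, and includes the domain constraint. Let $v$ be the reference optimal value, possibly $+\infty$. The convex set
$$
\{(z,r):r\ge0,\ \tilde\Phi(z,r)<v\}
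$$
misses the intersection of the half-spaces $\{r\ge h_a(z)\}$. These half-spaces have a common point. By Helly's theorem in $\mathbb R^{d+1}$, the set therefore misses the intersection of at most $d+1$ of them.

If none of those pieces is deleted, instance $p$ has optimal value at least $v$. Since deletion only lowers $f_0$, the reference reply remains valid.

Let the oracle for instance $p$ give the reference reply whenever it is valid. The reference run names at most $(d+1)N+1$ pieces, including the level vector of its output. The algorithm fails on instance $p$ unless $p$ deletes one of them.

Suppose that a random $p$ deletes each fixed piece with probability at most $\pi$. Averaging over $p$ and the random bits gives
$$
\{(d+1)N+1\}\pi\ge\tfrac12,
$$
which implies the theorem. It remains to choose the distribution of $p$.

*Case (a).* Take $p$ uniform on $\{|p|\le k\}$. A deletion requires $a-p\ge0$ and $|a-p|\le h$, where $h=K+1-k\le\varepsilon k+1$. Its probability is at most
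$$
\binom{h+d}d\Big/\binom{k+d}d\le\left(\frac{h+d}k\right)^d\le(2\varepsilon)^d .
$$

*Case (b).* Take $p$ uniform among zero–one vectors with $k$ ones. The support of $a$ has size at most $K\le d/2$. Hence
$$
\Pr(p\le a)\le\binom Kk\Big/\binom dk\le2^{-k}.\qquad∎
$$

**Proof of Theorem 3.7.** Fix $q$. Choose positive integers $r$ and $g$ with
$$
r\ge2/\gamma,\qquad C(rq+r+2)\le\gamma rg/4 .
$$
Given a $q$-SAT formula on $m$ variables with no repeated clauses, put
$$
W=2^{\lceil m/(rg)\rceil},\qquad d=g(r+1),\qquad k=grW,\qquad B=2d.
$$

Pad the variables and split them into $g$ blocks of $r\log_2W$ bits. Encode an assignment to a block by $r$ digits in $\{0,\dots,W-1\}$, followed by one more entry that makes the sum equal to $rW$. Call these vectors *codewords*.

Declare the following partial vectors *forbidden*:

1. on each block, every nonnegative integer vector with sum at most $rW$ that is not a codeword;
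2. for each clause, every tuple of codewords on the blocks it touches that falsifies it.

Use the ramps of the preceding proof with this $B$ and with $K=k$. Properties (S5) and (S6) still hold. For each forbidden vector $a$, defined on a coordinate set $P$, add the hinge
$$
2(k+1)\Bigl(1-\sum_{j\in P}\frac{z_j}{B^{2a_j+3}}\Bigr)_+,
$$
truncated at $k+1$.

Let $p$ encode a satisfying assignment. Each block of $p$ sums to $rW$, and each block of a forbidden $a$ sums to at most $rW$. So $p\le a$ on $P$ would force $p=a$ on $P$, which is impossible. By (S6), all the added hinges vanish at $y^p$, and $F(y^p)=k$. This point is admissible for $R=dB^{2k+1}$.

Conversely, suppose $F(z)<k+1$. Then $|a(z)|\le k$. No restriction of $a(z)$ is forbidden, since by (S5) its hinge would reach the truncation level. By the first rule, each block of $a(z)$ has sum at least $rW$. The total is at most $grW$, so each block has sum exactly $rW$ and is a codeword. By the second rule, these codewords satisfy every clause.

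Running the assumed algorithm with $\varepsilon=1/(2k)$ therefore yields a satisfying assignment with probability at least $2/3$, whenever one exists. Each coefficient has $O(W)$ bits, so
$$
\ell\le W^{rq+r+2}\mathrm{poly}(m).
$$
Apart from a factor $\mathrm{poly}(m)$, the running time is at most
$$
W^{C(rq+r+2)+(1-\gamma)g(r+1)}\le W^{(1-\gamma/4)rg}=O\bigl(2^{(1-\gamma/4)m}\bigr).
$$
We may take $C$ large enough that this also covers the construction of the instance. ∎
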